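# Learning Deterministic Büchi Automata with an Approximate Loop Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michaliszyn and Otop showed that deterministic Büchi automata (DBA) can be learned in polynomial time if the teacher, besides answering membership and equivalence queries, reports the *loop index*: the moment at which the run of the target on a given word becomes periodic. We determine how accurate this report has to be. For a target with $n$ states over a fixed alphabet, an adversarial additive error of $O(\log n)$ in every report can be tolerated: we give a polynomial-time algorithm whose hypotheses are DBA of size polynomial in $n$.

This is optimal. For every $C$ there is $D$ such that, with error $D\log n$, every learner whose hypotheses are DBA needs more than $n^C$ queries or a hypothesis with more than $n^C$ states. The bound is unconditional and holds for randomised learners over two letters. We also show that, even with exact answers, a learner with polynomially many queries and polynomial-size DBA hypotheses must ask for the loop index a nearly linear number of times.

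## 1 Introduction

In active learning, an algorithm constructs an automaton by questioning a teacher. For finite words, Angluin's $L^*$ algorithm [1] does so in polynomial time using membership and equivalence queries. It relies on the fact that distinct states of a minimal automaton accept distinct languages. Automata on infinite words lack this property.

Michaliszyn and Otop [12] proposed to observe the run as well as the language. On an ultimately periodic word, a deterministic automaton eventually enters a cycle, and their teacher reveals after how many letters this happens. With this number, the *loop index*, they learn deterministic Büchi automata (DBA) in polynomial time.

The loop index is the only information about the structure of the target that their algorithm receives. Their theorem can therefore be strengthened by weakening this one query, and we ask how far it can be weakened.

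**Our framework.** We let the teacher overestimate every loop index by up to $d$ letters, with the errors chosen adversarially. Membership and equivalence queries stay exact, and hypotheses are DBA.

**Why approximate answers matter.** Two sources of loop indices are suggested in [12]: a program whose memory snapshots can be compared, and a person who has the intended automaton in mind. If snapshots are taken only occasionally, they locate the start of the cycle only roughly. A person may know that the automaton has settled by some point without knowing the first such point.

**Results.** Let $n$ bound the number of states of the target.

- *Lower bound on accuracy* (Theorem 8). For every $C$ there is $D$ such that error $D\log n$ forces more than $n^C$ queries or a hypothesis with more than $n^C$ states. For targets with $d^5$ states, error $d$ forces one of these two quantities to be $2^{\Omega((d/\log d)^{1/3})}$.
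- *A matching algorithm* (Theorem 15). DBA over $\Sigma$ can be learned with error $d$ in time polynomial in $n$, $|\Sigma|^{2d+1}$ and the length of the counterexamples. The hypotheses have at most $2n|\Sigma|^{4d+2}$ states.
- *Lower bound on the number of loop-index queries* (Theorem 9). Even with exact answers, a learner with polynomially many queries and polynomial-size hypotheses needs more than $n/(\log n)^{13}$ loop-index queries.

The lower bounds hold over two letters and use no complexity assumption. Thus, over two letters, learning with polynomially many queries and polynomial-size hypotheses is possible exactly when the error is $O(\log n)$ (Corollary 16).

**Paper organization.** Sections 2–4 contain the definitions, the related work and the learning model. Section 5 proves the lower bounds. Section 6 studies how errors propagate, and Section 7 derives the algorithm. Section 8 treats weighted automata and relative errors.

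## 2 Preliminaries

**Automata and runs.** Alphabets have at least two letters, logarithms are binary, and $x\dot-y=\max(0,x-y)$. An ultimately periodic word $wv^\omega$ is given by the pair $(w,v)$, whose *length* is $|w|+|v|$.

A DBA is a tuple $\mathcal A=(\Sigma,Q,q_0,F,\delta)$ with $\delta\colon Q\times\Sigma\to Q$, which we extend to finite words. Its size is $|\mathcal A|=|Q|$. The run from $q$ on $\alpha=\alpha[1]\alpha[2]\cdots$ is the sequence $\pi[i]=\delta(q,\alpha[1]\cdots\alpha[i])$, $i\ge0$. It is accepting if it visits $F$ infinitely often. We put $\mathcal A(\alpha)=1$ if the run from $q_0$ is accepting, and $\mathcal A(\alpha)=0$ otherwise.

**The loop index.** Let $\pi$ be the run from $q$ on an ultimately periodic word $\alpha$. We write $\ell(q,\alpha)$ for the least $j\geq 0$ such that the sequence $(\pi[i],\alpha[i+1])_{i\ge j}$ is periodic. For a finite word $x$, we abbreviate $\ell(\delta(q_0,x),\alpha)$ to $\ell(x,\alpha)$. The *loop index* of $\mathcal A$ on $\alpha$ is $\ell(q_0,\alpha)$. The definition immediately gives the following.

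**Fact 1.**

(a) $\ell(\delta(q,x),\alpha)=\ell(q,x\alpha)\dot-|x|$.

(b) *If $\ell(q,v^\omega)=0$, then $\delta(q,v^r)=q$ for some $1\le r\le|\mathcal A|$.*

(c) *The run from $q$ on $\alpha$ is accepting if and only if it visits $F$ at some position $i\ge\ell(q,\alpha)$.*

**Example 2.** Take states $q_0,q_1$ over $\{0,1\}$ with $\delta(q,i)=q_i$. Then $\ell(q_0,(01)^\omega)=1$ and $\ell(q_1,(01)^\omega)=0$. The two states accept the same language for every $F$, but the loop index separates them. An error of one letter can hide this difference.

## 3 Related work and technical motivations

Weak DBA can be learned in polynomial time from membership and equivalence queries [11]. Larger classes have been learned through families of finite automata [3, 10], which may be exponentially larger than the target. Bohn and Löding [5] showed that active learning of DBA is no easier when distinct states are promised to accept distinct languages.

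Loop-index queries were introduced in [12], and the journal version [13] also treats parity automata. The case made in [12] for an additional query rests on the NP-completeness of DBA minimisation [16]. That argument concerns learners that return a smallest automaton, and it does not tell us how much additional information is needed.

The algorithm of [12] merges two prefixes when they receive equal answers on a set of tests. With errors, prefixes leading to the same state may receive different answers. One can merge prefixes whose answers are close, but closeness is not transitive, and the discrepancies add up along a word.

**Our results in this context**

We know of no earlier study of inexact loop indices.

In our lower bound, the teacher answers according to a language that has no small automaton. This adversary method goes back to [2, 7]. Our targets guess a piece of information and guess again when they turn out to be wrong. Kuperberg and Skrzypczak [9] showed that such guessing can save exponentially many states in co-Büchi automata, and random guessing is studied in [8].

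In the languages of [9], however, a wrong guess can go unnoticed for arbitrarily long, whereas we must make the run settle within $O(\log n)$ letters. We therefore construct a language in which every guess is tested in the next segment of the word. It combines pointer chasing in an inconvenient order (see [14]) with fingerprinting for set membership [6].

Our algorithm takes two ideas from [12]: progress is measured by eliminating candidate transitions, and acceptance is inferred from rejected cycles. It compares prefixes along a counterexample as in [15], and it stores only certified differences between states, as in [17]. The new ingredients are the bounds on accumulated error in Lemma 11 and their use in Section 6.2.

**Other related work**

Angluin, Kriķis, Sloan and Turán [4] study teachers that lie on a limited number of membership queries. In our model, every loop-index answer may be wrong, and only the size of each error is limited.

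## 4 Framework

A *$d$-teacher* for a target DBA $\mathcal T$ answers three kinds of queries.

- *Membership:* given $(w,v)$, it returns $\mathcal T(wv^\omega)$.
- *Equivalence:* given a DBA $\mathcal A$, the *hypothesis*, it returns YES if $\mathcal A$ and $\mathcal T$ accept the same language. Otherwise it returns an ultimately periodic word on which they differ.
- *Loop index:* given $(w,v)$, it returns an integer in $[j,j+d]$, where $j$ is the loop index of $\mathcal T$ on $wv^\omega$.

The teacher of [12] is a $0$-teacher. A two-sided error of $\pm e$ reduces to the case $d=2e$ by adding $e$ to every answer.

**Problem 3 (Learning with error $d$).** *Given $n$, $d$ and a $d$-teacher for a DBA with at most $n$ states, ask an equivalence query that is answered YES.*

The *cost* of an execution is the maximum of the number of queries and the sizes of the hypotheses. It is infinite if YES is never obtained.

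A teacher is *concise* if its counterexample to $\mathcal A$ always has length at most $n|\mathcal A|$. Every wrong hypothesis has such a counterexample, given by a simple path followed by a simple cycle in the product automaton. Our lower bounds use concise teachers, so they are not caused by long counterexamples.

**Remark.** Unlike [12], we allow the result to have more states than the target. Our lower bounds apply to learners with unlimited computing time, but they do not cover hypotheses in other formalisms, such as nondeterministic automata.

## 5 Lower bounds

We construct a language $L$ that has no small DBA, together with a random small DBA that imitates it. On each fixed word, with high probability, the random automaton agrees with $L$ and its loop index is close to a number that depends on the word alone.

### 5.1 A language without small automata

Fix integers $a,k\geq1$ and put

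$$c=2^a,\qquad h=2ac,\qquad g=ah,\qquad K=2^k.$$

We assume throughout that $K>g^4$. A *key* is a word in $\{0,1\}^k$. A *record* is a word

$$R=y_1\cdots y_a\;z\;t,$$

where each *list* $y_i$ consists of $h$ keys, the *probe* $z$ is a key, and the *table* $t$ consists of $c$ keys indexed by $\{0,1\}^a$. A record has length $B=(g+1+c)k\le2gk$.

The *address* of $R$ is the vector in $\{0,1\}^a$ whose $i$-th bit tells whether $z$ is one of the keys of $y_i$. The *output* of $R$ is the entry of $t$ at this address.

Every word in $\{0,1\}^\omega$ splits uniquely into records $R_1R_2\cdots$. It has a *mismatch* at $i$ if the output of $R_i$ differs from the probe of $R_{i+1}$. Let $L$ be the set of words with infinitely many mismatches.

An automaton that knows the probe in advance can compute the output with little memory, and the output predicts the next probe. The following lemma shows that a small deterministic automaton cannot reliably get this process started.

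**Lemma 4.** *Let $\Lambda=K^{c/2}/2$. Every DBA $\mathcal A$ with $|\mathcal A|\le\Lambda$ differs from $L$ on an ultimately periodic word of length at most $2KB|\mathcal A|$.*

*Proof.* A *configuration* is a state of $\mathcal A$ together with a flag telling whether an accepting state has been entered during the current record. There are at most $K^{c/2}$ configurations.

Suppose that, from a fixed configuration, we read each of the $|P|^r$ sequences of $r$ keys from a nonempty set $P$. At least $|P|^rK^{-c/2}$ of them lead to a common configuration. These sequences lie in $U^r$, where $U\subseteq P$ is the set of keys occurring in them. Hence

$$|U|\ge|P|\,K^{-c/(2r)}.\tag{1}$$

We first prove the following claim.

*For every state $q$ and set $P$ of at least $\sqrt K$ keys, there are a state $q'$, a flag $f$ and a set $P'$ of at least $\sqrt K$ keys such that every key in $P'$ is the output of a record that has its probe in $P$ and leads from $q$ to $q'$ with flag $f$.*

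Put $\kappa_0=(q,0)$ and $Y_0=P$. For $i=1,\dots,a$, apply (1) to $\kappa_{i-1}$ and $Y_{i-1}$ with $r=h$, obtaining a configuration $\kappa_i$ and a set $U$. Fix one list leading from $\kappa_{i-1}$ to $\kappa_i$, and let $Y_i$ be $U$ without the keys of that list. Then $Y_i\subseteq Y_{i-1}$ and $|Y_i|\ge|Y_{i-1}|K^{-1/(4a)}-h$. By induction,

$$|Y_i|\ge K^{1/2-i/(4a)}-ih\ge K^{1/4}-g>0.$$

Choose $z\in Y_a$. For each $i$, both a list containing $z$ and a list avoiding $z$ lead from $\kappa_{i-1}$ to $\kappa_i$. So all $c$ addresses are realised by words $y_1\cdots y_az$ that end in one configuration $\kappa$.

Now apply (1) to $\kappa$ and the set of all keys, with $r=c$. We obtain a configuration $(q',f)$ and a set $P'$ of at least $\sqrt K$ keys. Each $p\in P'$ occurs at some address in a table leading from $\kappa$ to $(q',f)$. Choosing lists that realise this address gives a record with output $p$. This proves the claim.

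Apply the claim $J=K|\mathcal A|$ times, starting from $q_0$ and the set $P_0$ of all keys. This gives triples $(q_i,f_i,P_i)$ for $1\le i\le J$. Pick $p_J\in P_J$. Going backwards, pick a record $R_i$ with output $p_i$ that leads from $q_{i-1}$ to $q_i$ with flag $f_i$ and has its probe in $P_{i-1}$. Let $p_{i-1}$ be that probe.

There are $0\le i<j\le J$ with $(q_i,p_i)=(q_j,p_j)$. Let $w=R_1\cdots R_i$ and $v=R_{i+1}\cdots R_j$. The word $wv^\omega$ has no mismatch, so it is not in $L$.

Since $|P_j|\ge2$, some record with output different from $p_j$ also leads from $q_{j-1}$ to $q_j$ with flag $f_j$. Let $v'$ be $v$ with its last record replaced by this one. Then $w(vv')^\omega\in L$, because there is a mismatch after every copy of $v'$.

The automaton accepts each of the two words if and only if one of $f_{i+1},\dots,f_j$ is set. It is therefore wrong on one of them. Both have length at most $2JB$. □

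### 5.2 Random targets

A *device* reads $y_1\cdots y_az$ deterministically, one key at a time, knowing its position in the record. On reading $z$, it announces an address. A *guesser with memory $\sigma$ and error $\eta$* is a probability distribution on devices with at most $\sigma$ memory states such that, for each fixed input, the announced address is wrong with probability at most $\eta$.

**Example 5.** The *blind guesser* announces a uniformly random address. It has $\sigma=1$ and $\eta=1-1/c$.

The *fingerprint guesser* is defined when $k=g\rho$ for an integer $\rho$ with $2^\rho\ge g^2$. It draws a uniformly random function $\varphi$ from keys to $\{0,1\}^\rho$ and stores the images of the $g$ keys in the lists. It announces which lists contain a key with image $\varphi(z)$. This is wrong only if $\varphi(y)=\varphi(z)$ for a listed key $y\ne z$, which has probability at most $g2^{-\rho}$. So we may take $\sigma=K$ and $\eta=2^{-\rho/2}$.

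**The automaton $\mathcal T$.** Draw $M$ devices independently from a guesser and assign them to the records cyclically. The automaton $\mathcal T$ holds a key $p$, its *prediction*, initially $0^k$. It processes a record as follows.

1. While reading the lists, it notes which of them contain $p$, and it runs the assigned device.
2. If the probe equals $p$, it uses the noted bits as the address. Otherwise it enters an accepting state for one step and uses the address announced by the device.
3. It replaces $p$ by the table entry at this address.

No other states are accepting. A state consists of the position modulo $MB$, the prediction, the part of the current key read so far, $a$ address bits, the memory of the device and an acceptance bit. All but the first two components are reset at the end of each record. Thus

$$|\mathcal T|\le2c\sigma MBK^2.\tag{2}$$

Call a record of the input *lucky* if its device announces the correct address. By construction:

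$(*)$ *If a record is lucky, or its probe equals the current prediction, then the next prediction is the output of that record.*

Let $\ell_0(\alpha)$ be the length of the shortest prefix of $\alpha$ whose removal leaves a periodic word. We call $\alpha$ *typical* for $\mathcal T$ if $\mathcal T$ agrees with $L$ on $\alpha$ and

$$\ell_0(\alpha)\le\ell(q_0,\alpha)\le\ell_0(\alpha)+(M+1)B.$$

**Lemma 6.** *Every ultimately periodic word $\alpha$ is typical with probability at least $1-\eta^M$.*

*Proof.* The inequality $\ell_0(\alpha)\le\ell(q_0,\alpha)$ always holds. Consider the first $M$ records that lie entirely after the first $\ell_0(\alpha)$ letters. They end by position $\ell_0(\alpha)+(M+1)B$, and their devices are independent. So with probability at least $1-\eta^M$ one of them, say $R_i$, is lucky. Assume that this happens.

Let $r$ be a period of the periodic part of $\alpha$. The records $R_{i+jMr}$, $j\ge0$, are equal and have the same device, so all of them are lucky. By $(*)$, the automaton is in the same state after each of them, and the remaining input is also the same. Hence the loop index is at most $iB$, as required.

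If $\alpha\notin L$, take a lucky record after the last mismatch. By $(*)$ and induction, every later probe equals the prediction, so $\mathcal T$ rejects. Conversely, if $\mathcal T$ rejects, then eventually every probe equals the prediction. By $(*)$, eventually every prediction is the output of the preceding record. So there are finitely many mismatches and $\alpha\notin L$. □

### 5.3 The accuracy of the answers

**Lemma 7.** *Suppose that a guesser and numbers $M,n,d$ satisfy*

$$\eta^M\le K^{-c/2},\qquad n\ge2c\sigma MBK^2,\qquad d\ge(M+1)B.$$

*Then for every randomised learner there are a target with at most $n$ states and a concise $d$-teacher for which the cost exceeds $\Lambda$ with probability at least $1/2$.*

*Proof.* We define *ideal answers*, which do not depend on the target. Membership is answered according to $L$. A loop-index query about $\alpha$ is answered by $\ell_0(\alpha)+(M+1)B$. A hypothesis $\mathcal A$ with at most $\Lambda$ states receives a fixed word given by Lemma 4, whose length is at most $n|\mathcal A|$.

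Each ideal answer concerns one word, and it is a legal answer for $\mathcal T$ if that word is typical. The teacher for $\mathcal T$ gives the ideal answer whenever it is defined and legal. Otherwise it gives a fixed legal answer, keeping counterexamples concise.

Fix the learner's random choices and run it on ideal answers. Stop after $\Lambda$ queries, or just before the first hypothesis with more than $\Lambda$ states. This execution concerns at most $\Lambda$ words, chosen independently of $\mathcal T$. By Lemma 6, all of them are typical with probability at least $1-\Lambda\eta^M\ge1/2$.

In that event the real execution begins with the ideal one, which contains no YES, so its cost exceeds $\Lambda$. Averaging over the learner's random choices gives a single target with the required property. □

**Theorem 8.** *In each of the following cases, for every randomised learner there are a target over $\{0,1\}$ with at most $n$ states and a concise $d$-teacher for which the stated bound holds with probability at least $1/2$.*

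(a) *For every $C$ there is $D$ such that, for all sufficiently large $n$ and all $d\ge D\log n$, the cost exceeds $n^C$.*

(b) *For all sufficiently large $d$ and $n=d^5$, the cost is $2^{\Omega((d/\log d)^{1/3})}$.*

*Proof.* (a) Fix $a$ with $c>8C$, and let $D=g^2c$. Given $n$, use the fingerprint guesser with

$$\rho=\left\lfloor\frac{\log n}{4g}\right\rfloor,\qquad k=g\rho,\qquad M=gc.$$

Here $c$ and $g$ are constants, and $2^{-g}n^{1/4}\le K\le n^{1/4}$. For large $n$ we have $2^\rho\ge g^2$ and $K>g^4$, and moreover

$$\begin{aligned}
\eta^M&=2^{-\rho gc/2}=K^{-c/2},\\
2c\sigma MBK^2&\le4c^2g^2kK^3\le K^4\le n,\\
(M+1)B&\le4g^2ck\le D\log n.
\end{aligned}$$

Lemma 7 applies, and $\Lambda=\Omega(n^{c/8})$ exceeds $n^C$ for large $n$.

(b) For each $a$, let $k$ be least with $2^k>g^4$. Then

$$k=\Theta(a),\qquad B=\Theta(a^3c),\qquad 2cBK^2=O(a^{19}c^{10}).\tag{3}$$

Use the blind guesser with $M=c^2k$, so that $\eta^M\le e^{-ck}\le K^{-c/2}$. Choose the largest $a$ with $(M+1)B\le d$. Then $d=\Theta(a^4c^3)$, and the bound (2) is $O(a^{20}c^{12})$, which is at most $d^5$ for large $d$. Lemma 7 applies, with $\log\Lambda=\Theta(ac)=\Theta((d/\log d)^{1/3})$. □

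### 5.4 The number of answers

Exact answers do reveal something about the devices. However, a target can contain so many devices that a few such answers do not help.

**Theorem 9.** *For all sufficiently large $n$ and every randomised learner, there are a target over $\{0,1\}$ with at most $n$ states and a concise $0$-teacher such that, with probability at least $1/2$, the cost exceeds $n^{\log\log n}$ or the learner asks more than $n/(\log n)^{13}$ loop-index queries.*

*Proof.* Let $c=2^a$ be the least power of two that is at least $\log n$, and choose $k$ as in (3). Then $\Lambda\ge c^{2c}\ge n^{\log\log n}$. Use the blind guesser with $M=\lfloor n/(2cBK^2)\rfloor$, and put $t=n/(\log n)^{13}$. The teacher reports exact loop indices and otherwise behaves as in Lemma 7.

Fix the learner's random choices and form a tree of executions. Membership and equivalence queries receive ideal answers. A loop-index query about $\alpha$ branches over all integers from $\ell_0(\alpha)$ to $\ell_0(\alpha)+(M+1)B$, of which there are at most $n$. Cut each branch just before its cost would exceed $\Lambda$ or its number of loop-index queries would exceed $t$.

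The tree is independent of $\mathcal T$ and concerns at most $\Lambda n^t$ words. By Lemma 6, the probability that one of them is not typical is at most $\Lambda n^te^{-M/c}$. This tends to $0$, because (3) gives

$$M/c=\Omega\!\left(\frac{n}{(\log n)^{11}(\log\log n)^{19}}\right),\qquad \ln(\Lambda n^t)=O\!\left(\frac n{(\log n)^{12}}\right).$$

If all these words are typical, the real execution follows one branch to its end without obtaining YES. We conclude by averaging, as before. □

## 6 Theory

We now prepare the algorithm that matches Theorem 8(a). Fix a target $\mathcal T$ with at most $n$ states and a $d$-teacher for it.

We read words in *blocks* of $b=2d+1$ letters and put $\Gamma=\Sigma^b$. Replacing a prefix by one that receives similar answers may increase the distance to the final cycle by $2d$. Reading a block decreases this distance by $b$, or to zero. If we make only one replacement per block, the decrease outweighs the error.

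### 6.1 Graphs and smooth lassos

Let $S\subseteq\Gamma^*$ be a finite set containing $\epsilon$, and let $\tau\colon S\times\Gamma\to S$. We view each pair $e=(s,\gamma)$ as an *edge* from $s$ to $\tau(e)$ with label $\gamma$. To *refute* $e$ is to establish that $s\gamma$ and $\tau(e)$ lead to different states of $\mathcal T$.

Paths are sequences of consecutive edges, and $|X|$ is the number of edges of $X$. A *cycle* is a nonempty closed path, not necessarily simple. A *lasso* is an infinite path $P=XV^\omega$, where $V$ is a cycle. If $P$ starts at $s$ and has label $\alpha$, we put

$$\operatorname{val}(P)=\mathcal T(s\alpha),\qquad\operatorname{ind}(P)=\ell(s,\alpha).$$

A cycle $V$ is *accepted* if $\operatorname{val}(V^\omega)=1$, and *rejected* otherwise.

Let a lasso $P$ visit the vertices $s_0,s_1,\dots$ along edges labelled $\gamma_1,\gamma_2,\dots$, and let $\alpha_i=\gamma_{i+1}\gamma_{i+2}\cdots$. We call $P$ *smooth* if for all $i\ge1$

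$$\mathcal T(s_{i-1}\gamma_i\alpha_i)=\mathcal T(s_i\alpha_i)\quad\text{and}\quad|\ell(s_{i-1}\gamma_i,\alpha_i)-\ell(s_i,\alpha_i)|\le2d.\tag{4}$$

**Lemma 10.** *There is a polynomial-time procedure CHECK that, given a lasso, either refutes one of its edges or certifies that the lasso is smooth.*

*Proof.* If the teacher reports $\lambda$ for the word $x\alpha$, then by Fact 1(a) the *estimate* $\lambda\dot-|x|$ lies in $[\ell(x,\alpha),\ell(x,\alpha)+d]$.

For $P=XV^\omega$, it suffices to consider $i\le|X|+|V|$ in (4). For each such $i$, ask the two membership queries and compute the two estimates. If the membership answers differ, or the estimates differ by more than $d$, then the $i$-th edge is refuted. Otherwise (4) holds for $i$. □

The next lemma bounds the accumulated error. Its bounds $2d$ and $2dn$ do not depend on the length of the lasso.

**Lemma 11.** *Let $P=XV^\omega$ be smooth. Then*

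(a) *all suffixes of $P$ have the same value;*

(b) $\operatorname{ind}(V^\omega)\le2d$;

(c) $\operatorname{ind}(P)\le b|X|+2dn$.

*Proof.* Part (a) is the first condition in (4). For the other parts, put $j=|X|$.

For (b), let $t_i=\ell(s_i,\alpha_i)$. By (4) and Fact 1(a), we have $t_i\le(t_{i-1}\dot-b)+2d$. The sequence $(t_i)_{i\ge j}$ is periodic, so its maximum $t$ satisfies $t\le(t\dot-b)+2d$. If $t\ge b$, this says that $t\le t-1$. Hence $t\le2d$.

For (c), consider the states

$$p_i=\delta(q_0,s_i\gamma_{i+1}\cdots\gamma_j),\qquad 0\le i\le j,$$

and the numbers $u_i=\ell(p_i,\alpha_j)$. By Fact 1(a),

$$u_{i-1}=\ell(s_{i-1}\gamma_i,\alpha_i)\dot-b(j-i),\qquad u_i=\ell(s_i,\alpha_i)\dot-b(j-i).$$

So consecutive numbers differ by at most $2d$. Since $u_i$ is determined by the state $p_i$, the sequence takes at most $n$ distinct values. Therefore any two of its terms differ by at most $2d(n-1)$. By (b), $u_j\le2d$, and so $u_0\le2dn$. Finally, $u_0=\operatorname{ind}(P)\dot-bj$. □

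### 6.2 Refuting edges

Part (c) of Lemma 11 will show that acceptance depends only on the factors of $n+1$ edges. These factors are too long to store in a small automaton, so we then use part (b) to pass to factors of two edges. Both steps assume smoothness only of polynomially many explicit lassos.

For cycles $V$ and $U$, let $\operatorname{Tests}(V,U)$ consist of $U^\omega$ and all lassos $XZ^\omega$ in which $X$ is a prefix of $V^\omega$ with $|X|<2n|V|$ and $Z$ is a rotation of $U$.

**Lemma 12.** *Suppose that $U$ is rejected, that every factor of $V^\omega$ with $n+1$ edges occurs in $U^\omega$, and that all lassos in $\operatorname{Tests}(V,U)$ are smooth. Then $V$ is rejected.*

*Proof.* Suppose that $V$ is accepted. Let $s$ be its first vertex, and consider the run from $\delta(q_0,s)$ on the label of $V^\omega$. At a block boundary, the state and the position in $V$ determine the rest of the run, and there are at most $n|V|$ such pairs. Hence the run enters $F$ during some block $j$ with $n|V|<j\le2n|V|$.

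Let $X$ consist of the first $j-n-1$ edges of $V^\omega$. Choose a rotation $Z$ of $U$ such that $Z^\omega$ begins with the next $n+1$ edges. The lasso $P=XZ^\omega$ belongs to $\operatorname{Tests}(V,U)$ and shares its first $j$ edges with $V^\omega$. So the run on its label visits $F$ at a position greater than

$$b(j-1)=b|X|+bn\ge\operatorname{ind}(P),$$

where the inequality follows from Lemma 11(c). By Fact 1(c), $\operatorname{val}(P)=1$.

On the other hand, Lemma 11(a), applied to $P$ and to $U^\omega$, gives $\operatorname{val}(P)=\operatorname{val}(Z^\omega)=\operatorname{val}(U^\omega)=0$. This is a contradiction. □

For cycles $U$ and $W$ with the same first edge, define

$$\operatorname{Joins}(U,W)=\{U^\omega,W^\omega,(UW)^\omega\}\cup\bigcup_{1\le r,r'\le n}\operatorname{Tests}(UW,U^rW^{r'}).$$

**Lemma 13.** *Let $U$ and $W$ be rejected cycles with the same first edge and with $|U|,|W|\ge n$. If all lassos in $\operatorname{Joins}(U,W)$ are smooth, then every rotation of $UW$ is rejected.*

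*Proof.* Write $U=eU'$ and $W=eW'$ with $e=(s,\gamma)$, and let $q=\delta(q_0,s\gamma)$.

By Lemma 11(b), $\operatorname{ind}(U^\omega)<b$. So the loop index from $q$ on the label of $(U'e)^\omega$ is $0$. By Fact 1(b), for some $1\le r\le n$ the label of $(U'e)^r$ leads from $q$ back to $q$. This loop avoids $F$, because $U$ is rejected. The same holds for $(W'e)^{r'}$ with some $1\le r'\le n$. Since

$$(U^rW^{r'})^\omega=e\,\big((U'e)^r(W'e)^{r'}\big)^\omega,$$

the cycle $U^rW^{r'}$ is rejected.

As $|U|,|W|\ge n$, every factor of $(UW)^\omega$ with $n+1$ edges lies in $UW$ or in $WU$. Both occur in $(U^rW^{r'})^\omega$. By Lemma 12, $UW$ is rejected, and by Lemma 11(a) so are its rotations. □

**Lemma 14.** *Let $V$ be an accepted cycle, with $V^\omega=e_1e_2\cdots$. Suppose that for each $i\le|V|$ we are given a rejected cycle $W_i$ such that $W_i^\omega$ begins with $e_ie_{i+1}$. Then, in time polynomial in $n$ and the size of these cycles, we can list lassos of which at least one is not smooth.*

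*Proof.* Extend the sequence $W_i$ periodically to all $i$, and replace each $W_i$ by $W_i^{n+1}$. Now $|W_i|>n$ and $W_i=e_iW_i'$, where $W_i'$ begins with $e_{i+1}$. Let $J=|V|+n$, and define

$$U_1=W_1,\qquad U_{i+1}=W_i'\,U_i\,e_i\quad(1\le i\le J).$$

By induction, $U_i$ is a cycle of more than $n$ edges that begins with $e_i$ and ends with $e_1\cdots e_{i-1}$, and $U_{i+1}$ is a rotation of $U_iW_i$. The lengths grow additively, so they stay polynomial.

List the lassos of $\operatorname{Joins}(U_i,W_i)$ for all $i\le J$, and those of $\operatorname{Tests}(V,U_{J+1})$. Suppose that all of them are smooth. By Lemma 13 and induction, $U_{J+1}$ is rejected. It contains $e_1\cdots e_J$, and hence every factor of $V^\omega$ with $n+1$ edges. By Lemma 12, $V$ is rejected, a contradiction. □

## 7 Algorithm

The algorithm maintains a set $S\subseteq\Gamma^*$ of words that lead to pairwise different states of $\mathcal T$. For each $e=(s,\gamma)\in S\times\Gamma$, it keeps a set of *excluded* words of $S$, which are known to lead to a different state than $s\gamma$.

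It works in phases. A phase fixes $\tau$ and ends when an edge is refuted. During a phase, some pairs $ee'$ of consecutive edges become *marked*. With each marked pair we store a rejected cycle $W$ such that $W^\omega$ begins with $ee'$.

**Algorithm 1** Learning a DBA from a $d$-teacher.

```
 1: S := {ε}, with nothing excluded
 2: loop
 3:     for each e in S × Γ, choose τ(e) in S not excluded for e
 4:     remove all marks
 5:     repeat
 6:         A := HYPOTHESIS(τ, marks)
 7:         if the equivalence query on A gives YES then return A
 8:         XV^ω := the lasso from ε labelled by the counterexample
 9:         CHECK(XV^ω)
10:         if no edge was refuted then
11:             if A accepts the counterexample then
12:                 mark all pairs in V^ω, storing rotations of V
13:             else REFUTE(V)
14:     until some edge e = (s, γ) is refuted
15:     exclude τ(e) for e
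16:     if all of S is excluded for e then add sγ to S
```

### 7.1 Automata generation

Every infinite word labels a unique path from $\epsilon$. The automaton HYPOTHESIS accepts the word if this path contains infinitely many occurrences of unmarked pairs.

Its state records the last completed edge, if there is one, and the part of the current block read so far. At block boundaries it also records whether the last two edges form an unmarked pair, and the states where they do are accepting. There are fewer than $|\Gamma|$ incomplete blocks, so the number of states is at most

$$(|S||\Gamma|+1)\,|\Gamma|\le2|S||\Sigma|^{4d+2}.$$

### 7.2 Refutation

The procedure REFUTE applies CHECK to the lassos that Lemma 14 constructs from $V$ and the stored cycles. It stops at the first refuted edge.

It does not need to know $n$: it tries the construction with $1,2,3,\dots$ in place of $n$. Every refutation found is valid. Under the assumptions of Lemma 14, one is found at the latest when the value $|\mathcal T|$ is tried.

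### 7.3 Complexity and correctness

Line 16 adds a word only if its state differs from the states of all words in $S$. Hence $|S|\le n$. As $S$ is closed under removing the last block, its words have fewer than $n$ blocks. Line 16 also guarantees that the choice in line 3 is possible. Every completed phase excludes a new word for some edge, so there are at most $n^2|\Gamma|+1$ phases.

Let $m$ be the length of the longest counterexample. In line 8, the current vertex and the position in the counterexample determine the rest of the path. So we can take $|X|+|V|\le nm$.

Suppose that line 9 refutes no edge. The lasso is then smooth and starts at $\epsilon$. By Lemma 11(a), every rotation of $V$ is accepted if $\mathcal T$ accepts the counterexample, and rejected otherwise. There are two cases.

1. The hypothesis accepts the counterexample. Then the rotations of $V$ are rejected, so the marks made in line 12 are valid. At least one of them is new.
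2. The hypothesis rejects the counterexample. Then $V$ is accepted and all pairs in $V^\omega$ are marked. Lemma 14 applies, and REFUTE ends the phase.

There are at most $n|\Gamma|^2$ pairs, so a phase has at most $n|\Gamma|^2+1$ iterations. Stored cycles have at most $nm$ edges, so each iteration takes time polynomial in $n$, $m$ and $|\Gamma|$. The algorithm therefore terminates, and it can do so only on YES. We have proved the following.

**Theorem 15.** *There is a deterministic algorithm that, given $d$ and a $d$-teacher for a DBA with at most $n$ states over $\Sigma$, returns an equivalent DBA. It runs in time polynomial in $n$, $|\Sigma|^{2d+1}$ and the length of the longest counterexample. All its hypotheses have at most $2n|\Sigma|^{4d+2}$ states.*

**Corollary 16.** *Let $\Sigma=\{0,1\}$, and let the error be a function $d(n)$. The following are equivalent.*

1. $d(n)=O(\log n)$.
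2. *Problem 3 can be solved with hypotheses of size polynomial in $n$, in time polynomial in $n$ and $m$.*
3. *Problem 3 can be solved with hypotheses of size polynomial in $n$, using a number of queries polynomial in $n$ and $m$.*

*Proof.* Theorem 15 shows that 1 implies 2, and clearly 2 implies 3. Assume 3. Against a concise teacher, $m$ is polynomial in $n$. So for some $C$ the cost is at most $n^C$ for all large $n$. By Theorem 8(a), $d(n)<D\log n$ for all large $n$. □

## 8 Extensions

All our results transfer to deterministic co-Büchi automata by complementation. We discuss two further settings.

### 8.1 Limit supremum and limit infimum automata

A deterministic LimSup-automaton has integer weights on its states, and the value of a word is the largest weight visited infinitely often. LimInf-automata use the smallest such weight. As in [12], membership queries return this value, and hypotheses have the same type as the target.

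**Theorem 17.** *Deterministic LimSup- and LimInf-automata can be learned from a $d$-teacher in time polynomial in $n$, $m$, $|\Sigma|^{2d+1}$ and the bit length of the weights. The number of states of the hypotheses is polynomial in $n$ and $|\Sigma|^{2d+1}$. Theorems 8 and 9 also hold for these automata.*

*Proof.* By negating the weights, it suffices to treat LimSup. Let $\mathcal T_\theta$ be the DBA obtained from $\mathcal T$ by making the states of weight greater than $\theta$ accepting. Define smoothness and CHECK with values in place of Boolean answers. A lasso that is smooth for $\mathcal T$ is then smooth for every $\mathcal T_\theta$.

Within a phase, store for each pair the cycle of least value found so far that contains the pair, rotated to start with it. On completing the pair, the hypothesis enters a state whose weight is this value. At all other times its weight is the least stored value, or $0$ if nothing is stored. There are at most $n$ possible values, so its size is polynomial.

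Suppose that a counterexample gives a smooth lasso $XV^\omega$ of value $\theta$. If some pair in $V^\omega$ has no stored cycle of value at most $\theta$, we store a rotation of $V$ for every such pair. This happens at most $n$ times per pair in a phase.

Otherwise, the value $\theta'$ that the hypothesis gives to the counterexample is the largest stored value of a pair in $V^\omega$. It is at most $\theta$ and differs from $\theta$. So $V$ is accepted with respect to $\mathcal T_{\theta'}$, while the cycles stored for its pairs are rejected. By Lemma 14, REFUTE ends the phase. The rest of the analysis is unchanged.

For the lower bounds, regard the targets as having weights $0$ and $1$. Given a weighted hypothesis, apply Lemma 4 to the DBA whose accepting states are its states of positive weight. The resulting word serves as the ideal counterexample. □

### 8.2 Relative errors

One might instead require the answer to be correct up to a factor close to $1$. Theorem 8(a) shows that even a factor of $1+D(\log n)/n$ forces cost above $n^C$, on targets with at most $2n$ states.

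To see this, put in front of each target a chain of $n$ states that skips the first $n$ letters. Every loop index is now at least $n$, so an additive error of $D\log n$ is within the stated factor. A learner for the new targets yields one for the old targets at no greater cost. We remove the first $n$ letters from each queried word, add $n$ to loop-index answers, start each hypothesis in the state it reaches on $0^n$, and prefix counterexamples with $0^n$.

## 9 Conclusions and future work

Polynomial-time learning of DBA does not require the exact loop index. Over a fixed alphabet, it tolerates an adversarial error of $O(\log n)$, at the price of a polynomially larger result. For learners with polynomial-size DBA hypotheses, no error of larger order can be tolerated, and a nearly linear number of loop-index queries is necessary even when the answers are exact.

Two quantitative questions remain. For targets of size polynomial in $d$, our bounds on the cost are $2^{\Omega((d/\log d)^{1/3})}$ and $2^{O(d)}$, and we do not know the right exponent. We also do not know whether a nearly linear number of exact loop-index queries suffices.

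## References

[1] D. Angluin, 'Learning regular sets from queries and counterexamples', *Information and Computation*, 75(2), (1987).

[2] D. Angluin, 'Negative results for equivalence queries', *Machine Learning*, 5, (1990).

[3] D. Angluin and D. Fisman, 'Learning regular omega languages', *Theoretical Computer Science*, 650, (2016).

[4] D. Angluin, M. Kriķis, R. H. Sloan, and G. Turán, 'Malicious omissions and errors in answers to membership queries', *Machine Learning*, 28, (1997).

[5] L. Bohn and C. Löding, 'Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm', in *MFCS 2021*.

[6] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, 'Exact and approximate membership testers', in *STOC 1978*.

[7] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins, 'How many queries are needed to learn?', *Journal of the ACM*, 43(5), (1996).

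[8] T. A. Henzinger, K. Prakash, and K. S. Thejaswini, 'Resolving nondeterminism with randomness', arXiv:2502.12872, (2025).

[9] D. Kuperberg and M. Skrzypczak, 'On determinisation of good-for-games automata', in *ICALP 2015*.

[10] Y. Li, S. Schewe, and Q. Tang, 'Angluin-style learning of deterministic Büchi and co-Büchi automata', in *IJCAI 2024*.

[11] O. Maler and A. Pnueli, 'On the learnability of infinitary regular sets', *Information and Computation*, 118(2), (1995).

[12] J. Michaliszyn and J. Otop, 'Learning deterministic automata on infinite words', in *ECAI 2020*, doi:10.3233/FAIA200367.

[13] J. Michaliszyn and J. Otop, 'Learning infinite-word automata with loop-index queries', *Artificial Intelligence*, 307, 103710, (2022).

[14] N. Nisan and A. Wigderson, 'Rounds in communication complexity revisited', *SIAM Journal on Computing*, 22(1), (1993).

[15] R. L. Rivest and R. E. Schapire, 'Inference of finite automata using homing sequences', *Information and Computation*, 103(2), (1993).

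[16] S. Schewe, 'Beyond hyper-minimisation—minimising DBAs and DPAs is NP-complete', in *FSTTCS 2010*.

[17] F. Vaandrager, B. Garhewal, J. Rot, and T. Wißmann, 'A new approach for active automata learning based on apartness', in *TACAS 2022*.
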